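\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\hP{\widehat{P}}
\def\hV{\widehat{V}}
\def\hpi{\widehat{\pi}}
\def\sd{\mathrm{sd}}

\title{Near-Optimal Offline Reinforcement Learning via Stability:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline reinforcement learning in tabular MDPs with horizon $H$ and stationary transitions. The main theorem of Yin, Bai and Wang (2021) states that their algorithm OPDVR finds an $\epsilon$-optimal policy from $\widetilde O(H^2/d_m\epsilon^2)$ episodes, where $d_m$ measures data coverage. We give a short, self-contained proof for the same algorithm and all $\epsilon\in(0,1]$, with a single logarithmic factor. It rests on one lemma: the Chernoff bound survives, up to a factor of two, when the test function depends stably on the data. The lemma also gives a one-page proof that plain value iteration attains this rate, with no variance calculation at all. We state explicitly a coverage condition that the original proof uses tacitly, and we show that the theorem is false without it.
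\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a learner must choose a policy from episodes logged by a behavior policy $\mu$. When the transition kernel is the same at all $H$ steps, the transitions of an episode can be pooled, and this should save a factor of $H$ in the number of episodes. \citet[Theorem~4.1]{ybw} obtain this saving with \emph{Off-Policy Double Variance Reduction} (OPDVR). Their bound $\widetilde O(H^2/d_m\epsilon^2)$ matches their lower bound up to logarithms.

Pooling is also what makes the analysis hard. The value function at step $t+1$ is computed from the same transitions that are used to back it up to step $t$, and the visit counts depend on those transitions too. Existing analyses use fictitious estimators, absorbing MDPs or recursions over higher moments. Yet a value function hardly moves when one observation is replaced. This suggests a question:
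\begin{quote}
\emph{Does the optimal rate follow directly from the stability of value iteration?}
\end{quote}

\paragraph{Our contributions.} We show that it does.
\begin{itemize}
\item We prove a Chernoff bound for stable functions of episodic data (Lemma~\ref{lem:key}). The proof is a half-page coupling.
\item We deduce the rate $\widetilde O(H^2/d_m\epsilon^2)$ for plain value iteration by multiplying $H$ of these bounds together (Theorem~\ref{thm:plug}). This proof uses no variance reduction, Bernstein inequality, law of total variance or absorbing MDP.
\item We prove the theorem for OPDVR itself, with its practical estimators and its two-stage schedule (Theorem~\ref{thm:main}). The proof also covers a dependence that the original argument leaves untreated (Section~\ref{sec:discussion}).
\item We show that the weak coverage assumption of \citet{ybw}, read literally, does not permit the rate $H^2$ for any algorithm (Proposition~\ref{prop:lower}). We therefore assume the condition that their proof uses.
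\end{itemize}

\begin{table}[h]
\centering\small
\caption{Episode complexity with stationary transitions, $\epsilon\le1$, logarithms omitted.}
\label{table}
\begin{tabular}{llll}
\toprule
Analysis & Algorithm & Episodes $\times\,d_m$ & Main tools\\
\midrule
\citet{ybw} & OPDVR & $H^2/\epsilon^2$ & fictitious estimators, martingales\\
\citet{ren} & plug-in & $H^2/\epsilon^2+HS/\epsilon$ & higher-moment recursion\\
\citet{yw} & plug-in & $H^2/\epsilon^2+H^{5/2}\sqrt S/\epsilon$ & absorbing MDP\\
Theorem~\ref{thm:plug} & subsampled plug-in & $H^2/\epsilon^2$ & Lemma~\ref{lem:key}\\
Theorem~\ref{thm:main} & OPDVR & $H^2/\epsilon^2$ & Lemma~\ref{lem:key}, monotonicity\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
OPDVR descends from the variance-reduced value iteration of \citet{sidford}, who obtain the corresponding rate with a generative model. We use their way of certifying a policy by a Bellman inequality and, for OPDVR only, the total variance bound familiar from \citet{azar}. We know of no analysis of OPDVR besides the original one. The plug-in bounds of \citet{ren} and \citet{yw} carry a term polynomial in the number of states $S$ (Table~\ref{table}). Sharp plug-in bounds are known for discounted or non-stationary MDPs \citep{agarwal,li,zurek}. In the discounted case they rely on a one-parameter family of absorbing MDPs, whose finite-horizon analogue has $H$ parameters \citep{cui}.

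Generalization by uniform stability was developed by \citet{be}, \citet{fv} and \citet{bkz}. The closest source for Lemma~\ref{lem:key} is \citet{nna}. The idea of reading an exponential moment as an expected number of fixed points, and the binomial sum that controls this number, are theirs. They work on the Boolean cube and pass to product spaces by symmetrization; \citet{nnb} give variance-sensitive bounds. We run the count inside Markov trajectories, using exponential races (the Gumbel-max trick). This needs no symmetrization, allows random visit counts, and keeps the exact moment generating function. Multiplying such functions along a trajectory is the risk-sensitive Bellman recursion of \citet{hm}. In online RL, \citet{lo} also avoid variance estimates by fixing a Chernoff parameter in advance.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:stability} presents the lemma and the plug-in bound, Section~\ref{sec:opdvr} treats OPDVR, and Section~\ref{sec:discussion} discusses the hypotheses. Complete proofs are in the Appendix. They quote only the textbook inequalities of Appendix~\ref{app:tech}.

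\section{Preliminaries}\label{sec:prelim}

The MDP has a state space $\cS$ of size $S$, a set of $A$ actions, horizon $H$, known rewards $r_t(s,a)\in[0,1]$, and an unknown kernel $P$ that does not depend on $t$. We write $y=(s,a)$ for a state-action pair. For $h:\cS\to\R$, let $P_yh$ and $\sd_y(h)$ be the mean and standard deviation of $h$ under $P(\cdot\,|\,y)$. The value of a policy $\pi$ from step $t$ is $V_t^\pi$, and the optimal value is $V_t^\star$. All value functions vanish at step $H+1$, and inequalities between functions are pointwise.

\subsection{Offline learning problem}

The data are independent episodes of $\mu$. Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, the learner seeks a policy $\hpi$ that with probability $1-\delta$ is \emph{$\epsilon$-optimal}, meaning $\|V_1^\star-V_1^{\hpi}\|_\infty<\epsilon$.

A \emph{batch} is an ordered list of $m$ episodes; we consider only batches of positive probability. For a batch, $n_y$ is the number of visits to $y$ over all steps, and $\hP_y$ is the empirical law of the states that follow these visits. Let $\rho(D,D')$ be the number of positions at which two batches have different episodes.

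\paragraph{Assumption on data coverage.}
Let $d_t^\mu(y)$ be the probability that an episode is at $y$ at step $t$, and let $\nu(y)=\sum_{t=1}^Hd_t^\mu(y)$.

\begin{assumption}[Coverage of one optimal policy]\label{ass}
For a known $d_m>0$ and some deterministic optimal policy $\pi^\star$:
\begin{enumerate}
\item[(a)] no episode visits a pair $y$ more than $\nu(y)/d_m$ times;
\item[(b)] $\nu(s,\pi_t^\star(s))\ge Hd_m$ for all $t$ and $s$.\footnote{For $t\ge2$ one may omit states that no transition enters, since their values are never used.}
\end{enumerate}
\end{assumption}

\citet{ybw} take $d_m$ to be the least positive $d_t^\mu(y)$. Then (a) is automatic, since $y$ can occur at no more than $\nu(y)/d_m$ different steps. Condition (b) is the inequality by which their Appendix~C gains a factor of $H$ on replacing $d_t^\mu$ with $\sum_td_t^\mu$. It holds on the whole class $\mathcal M_{d_m}$ of their lower bound, and it cannot be dropped (Proposition~\ref{prop:lower}).

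\citet{yw} instead take $d_m$ to be the least positive $\nu(y)/H$. Then (a) is again automatic, and (b) says only that $\mu$ can visit the pairs used by $\pi^\star$. Our results hold for both definitions.

\section{Stability for offline RL}\label{sec:stability}

\subsection{A Chernoff bound for stable functions}

For a fixed $h$, the quantity $\exp\{n_y(\hP_yh-\log P_ye^h)\}$ is a likelihood ratio and has mean one. (It is $1$ when $n_y=0$.) Little is lost if $h$ depends weakly on each episode.

\begin{lemma}\label{lem:key}
Fix a pair $y$, a number $N>0$, and a set $\cG$ of batches of size $m$ that each visit $y$ at most $N$ times. Let functions $h_D:\cS\to\R$, $D\in\cG$, satisfy
\[
\|h_D-h_{D'}\|_\infty\le\frac{\rho(D,D')}{20N}\qquad\text{for all }D,D'\in\cG.
\]
Then a random batch $\cD$ satisfies
\[
\E\Big[\mathbf 1\{\cD\in\cG\}\exp\big\{n_y\big(\hP_yh_\cD-\log P_ye^{h_\cD}\big)\big\}\Big]\le2.
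\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. The lemma applies in particular to $N$ independent draws from $P_y$, viewed as one-step episodes that start at $y$.

\subsection{The optimal rate by plain value iteration}

We begin with the shortest route to the rate. Put
\[
\ell=\log(8HSA/\delta),\qquad N=\lceil50H^3\ell/\epsilon^2\rceil,\qquad m=\lceil8N/(Hd_m)\rceil,
\]
and take two batches of size $m$. \emph{Keep} a pair if the first batch visits it at least $4N$ times. For a kept pair $y$, let $\bar P_y$ be the empirical law of its first $N$ successors in the second batch; if there are fewer than $N$, output any policy. For the other pairs let $\bar P_y=0$. Output a greedy policy $\hpi$ for the recursion
\begin{equation}\label{eq:vi}
\hV_t(s)=\max_a\big\{r_t(s,a)+\bar P_{s,a}\hV_{t+1}\big\}.
\end{equation}

\begin{theorem}[Sample complexity of value iteration]\label{thm:plug}
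Under Assumption~\ref{ass}(b), $\hpi$ is $\epsilon$-optimal with probability at least $1-\delta$. The number of episodes is $2m=O\big(H^2\log(8HSA/\delta)/d_m\epsilon^2\big)$.
\end{theorem}

\begin{proof}[Proof sketch]
One sample moves $\hV$ by at most $H^2/N$, so Lemma~\ref{lem:key} applies to $\pm\lambda\hV_{t+1}$ with $\lambda=\epsilon/(20H^2)$. Along a trajectory, the one-step moment generating functions multiply to that of the return, which lies in $[0,H]$. Hoeffding's lemma then bounds the loss by $\lambda H^2/4+2H\ell/(\lambda N)$. See Appendix~\ref{app:plug}.
\end{proof}

\section{OPDVR for stationary transition settings}\label{sec:opdvr}

\subsection{Review: the algorithm}

We restate Algorithms~1 and~2 of \citet{ybw} with the stationary estimators of their Figure~1. A \emph{round} has parameters $(u,m)$ and receives values $U=(U_t)$ and a policy. It draws two fresh batches of size $m$, with statistics $(n_y,\hP_y)$ and $(n'_y,\hP'_y)$. For $W:\cS\to\R$, it estimates $P_yW$ by
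\begin{equation}\label{eq:backup}
B_tW(y)=\big[\hP_yU_{t+1}-e_t(y)\big]+\big[\hP'_y(W-U_{t+1})-f(y)\big].
\end{equation}
A bracket is zero when its count is zero. With $\widehat\sigma$ the standard deviation of $U_{t+1}$ under $\hP_y$, the error bars are
\[
e_t(y)=2\widehat\sigma\sqrt{\frac{\iota}{n_y}}+2\sqrt6\,H\Big(\frac{\iota}{n_y}\Big)^{3/4}+\frac{16H\iota}{n_y},
\qquad f(y)=4u\sqrt{\frac{\iota}{n'_y}}.
\]
For $t=H,\dots,1$ the round computes
\begin{equation}\label{eq:update}
Q_t=r_t+B_tV_{t+1},\qquad V_t(s)=\max\big\{U_t(s),\ \max_aQ_t(s,a)\big\}.
\end{equation}
Wherever $V_t(s)>U_t(s)$, it switches the policy to a maximizing action. It passes $V$ and the policy to the next round.

OPDVR starts from $U=0$ and any policy, and runs two stages of $K$ rounds. We fix the logarithmic factor and the rounding by
\[
K=\max\{1,\lceil\log_2(\sqrt H/\epsilon)\rceil\},\qquad\iota=\log(64KHSA/\delta),\qquad m_0=\lceil H\iota/d_m\rceil.
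\]
For $i=0,\dots,K-1$ the parameters are
\begin{equation}\label{eq:schedule}
\text{Stage 1: }(u,m)=(2^{-i}H,\ c_14^im_0),\qquad
\text{Stage 2: }(u,m)=(2^{-i}\sqrt H,\ c_24^im_0).
\end{equation}
Up to rounding, these are the original batch sizes $c_1H^3\iota/(d_mu^2)$ and $c_2H^2\iota/(d_mu^2)$.

\subsection{Finite-horizon stationary setting}

\begin{theorem}[Sample complexity of OPDVR]\label{thm:main}
Let $c_1=4^9$ and $c_2=4^{18}$. Under Assumption~\ref{ass}, OPDVR outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes is
\[
O\Big(\frac{H^2\iota}{d_m\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The map $B_t$ is monotone. So the output of round $k$ lies between two deterministic functions: $V^\star$ and a penalized optimal value $L^k$. Before the last nine rounds the penalties are so large that the output also lies below $L^{2K}$, and hence below the final output. All this needs concentration for fixed functions only. In the last nine rounds the iterates are stable enough for Lemma~\ref{lem:key}. Together these facts show that the final values satisfy the Bellman inequality of the final policy up to $\epsilon/(4H)$. See Appendix~\ref{app:main}.
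\end{proof}

\paragraph{Comparison with the original proof.}
The original proof occupies Appendices~B and~C of \citet{ybw}. It introduces fictitious estimators, proves three martingale concentration lemmas conditionally on the visit counts, unrolls an error recursion in two regimes, and transfers the result to the practical estimators. Here Lemma~\ref{lem:key} replaces the martingale arguments, the practical estimators are analyzed directly, and one calculation serves both stages. The bound is also smaller than theirs by a factor of order $K$. We have not tried to reduce the constants.

\section{Discussions}\label{sec:discussion}

\paragraph{The coverage condition is needed.}
Assumption~2.1 of \citet{ybw} asks only that $d_t^\mu$ be positive on the pairs that $\pi^\star$ can use at step $t$. A pair may then be observed at a single step, and pooling gains nothing.

\begin{proposition}\label{prop:lower}
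Let $H\ge400$ be even and $\epsilon\in(0,1]$. There are a behavior policy $\mu$ and a family of MDPs with stationary transitions, $S=3$ and $A=2H$, with the following properties. In every member, all positive $d_t^\mu(y)$ are at least $1/(6e)$, and $d_t^\mu(s,\pi_t^\star(s))>0$ for all $t,s$. Every learner with at most $H^3/(320000\,\epsilon^2)$ episodes fails to be $\epsilon$-optimal with probability at least $1/7$ on some member.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Conversely, let $d_m$ be the least positive marginal and suppose only that $\nu(s,\pi_t^\star(s))>0$ for all $t,s$. Then Assumption~\ref{ass} holds with $d_m/H$ in place of $d_m$. Both theorems then give $\widetilde O(H^3/d_m\epsilon^2)$, which has the right power of $H$ for that reading.

\paragraph{Reuse of the second batch.}
Lemma~C.3 of \citet{ybw} applies the Azuma--Hoeffding inequality to $V_{t+1}-U_{t+1}$ as if this function were fixed. With pooled estimators it depends on the whole second batch, so that step is not justified as written. Our proof uses monotonicity for this purpose in the early rounds and stability in the late ones.

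\paragraph{Scope.}
The range $\epsilon\le1$ is that of the original proof. In Theorem~\ref{thm:plug} it is exactly the stability requirement $\lambda\le1/(20H^2)$. We do not reprove the lower bound of \citet{ybw} or their results for other settings.

\section{Conclusion}

The rate $\widetilde O(H^2/d_m\epsilon^2)$ follows from one Chernoff bound for stable functions, both for OPDVR and for plain value iteration. The argument for value iteration discards surplus samples and needs $\epsilon\le1$. We do not know whether an equally short proof removes these two restrictions.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal} A.~Agarwal, S.~Kakade and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
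\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bousquet and Elisseeff(2002)]{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem[Bousquet et~al.(2020)]{bkz} O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem[Cui and Yang(2020)]{cui} Q.~Cui and L.~F. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? \emph{NeurIPS}, 2020.
\bibitem[Dubhashi and Panconesi(2009)]{dp} D.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.
\bibitem[Feldman and Vondr\'ak(2019)]{fv} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
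\bibitem[Howard and Matheson(1972)]{hm} R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18, 1972.
\bibitem[Lee and Oh(2025)]{lo} H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
\bibitem[Li et~al.(2022)]{li} G.~Li, L.~Shi, Y.~Chen, Y.~Chi and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275, 2022.
\bibitem[Nguyen-Cung and Nguyen(2026a)]{nna} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[Nguyen-Cung and Nguyen(2026b)]{nnb} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem[Ren et~al.(2021)]{ren} T.~Ren, J.~Li, B.~Dai, S.~S. Du and S.~Sanghavi. Nearly horizon-free offline reinforcement learning. arXiv:2103.14077, 2021.
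\bibitem[Sidford et~al.(2018)]{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang and Y.~Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
\bibitem[Yin et~al.(2021)]{ybw} M.~Yin, Y.~Bai and Y.-X. Wang. Near-optimal offline reinforcement learning via double variance reduction. arXiv:2102.01748. Numbering refers to the version of February 2021.
\bibitem[Yin and Wang(2021)]{yw} M.~Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.
\bibitem[Zurek and Chen(2026)]{zurek} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\appendix
\clearpage
\begin{center}{\LARGE Appendix}\end{center}

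\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\textbf{Step 1: the expectation counts fixed points.}
For every episode $i$, step $t$ and state $z$ in the support of $P_y$, take an independent exponential variable $E_{itz}$ of rate $P(z|y)$. Given $h:\cS\to\R$, generate a batch $\cD[h]$ as follows. If episode $i$ is at $y$ at step $t$, hold a \emph{race} and move to the state with the highest score $h(z)-\log E_{itz}$. Make every other choice (initial state, action, transition out of another pair) with its true law, using independent seeds that are indexed by episode, step and type of choice and are the same for all $h$.

The variable $E_{itz}e^{-h(z)}$ is exponential of rate $P(z|y)e^{h(z)}$. So $z$ wins a race with probability $q=P(z|y)e^{h(z)}/P_ye^h$. Call $D\in\cG$ \emph{fixed} if $\cD[h_D]=D$. Multiplying over the choices recorded in $D$ gives
\[
\P(D\text{ is fixed})=\P(\cD=D)\exp\big\{n_y\big(\hP_yh_D-\log P_ye^{h_D}\big)\big\},
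\]
where $n_y$ and $\hP_y$ are computed from $D$. We must show that $\sum_{D\in\cG}\P(D\text{ is fixed})\le2$.

\textbf{Step 2: a fixed batch is usually the only one.}
The \emph{margin} of a race is the gap between its two highest scores, or $\infty$ if there is only one. A state with winning probability $q$ wins by more than $\tau$ with probability $qe^{-\tau}/(qe^{-\tau}+1-q)\ge q(1-\tau)$. So, given the winner, the margin is at most $\tau$ with probability at most $\tau$.

Condition on $D$ being fixed. This event constrains each race and each seed separately. Hence the margins under $h_D$ of the at most $N$ races in $D$ remain independent.

Suppose that $D'$ is also fixed and $\rho(D,D')=j\ge1$. In each of the $j$ episodes where they differ, the first difference is a race with different winners under $h_D$ and $h_{D'}$. Its margin under $h_D$ is at most $2\|h_D-h_{D'}\|_\infty\le j/(10N)$. There are at most $(eN/j)^j$ sets of $j$ races in $D$. So a second fixed batch exists with conditional probability at most
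\[
\sum_{j\ge1}\Big(\frac{eN}{j}\Big)^j\Big(\frac{j}{10N}\Big)^j=\sum_{j\ge1}\Big(\frac e{10}\Big)^j<\frac12.
\]
Therefore $\P(D\text{ is fixed})\le2\,\P(D\text{ is the only fixed batch})$. The events on the right are disjoint, and summing over $D$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:plug}}\label{app:plug}

\textbf{Step 1: counts.}
Apply Lemma~\ref{lem:chernoff} with $T=H$. Each of the following has probability at most $e^{-N/(6H)}\le e^{-\ell}$:
\begin{itemize}
\item a given pair with $m\nu(y)\ge8N$ is not kept;
\item a given pair with $m\nu(y)\le2N$ is kept;
\item a given pair with $m\nu(y)>2N$ has fewer than $N$ visits in the second batch.
\end{itemize}
So, except with probability $2SAe^{-\ell}$, all pairs of $\pi^\star$ are kept and every kept pair has $N$ successors.

Condition on the first batch. Generate the second batch by giving each pair $y$ an independent list of i.i.d.\ draws from $P_y$ and reading the next entry at each visit. For kept $y$, define $\bar P_y$ from the first $N$ entries, whether or not they are read. On the event above this agrees with the algorithm.

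\textbf{Step 2: stability.}
We have $0\le\hV_t\le H$. Changing $j$ entries in the list of $y$ changes $\bar P_yW$ by at most $jH/N$ whenever $0\le W\le H$. By \eqref{eq:vi}, it changes each $\hV_t$ by at most $jH^2/N$. Put $\lambda=\epsilon/(20H^2)$. Conditionally on the other lists, Lemma~\ref{lem:key} applies to $h=\pm\lambda\hV_{t+1}$. By Markov's inequality, except with probability $4HSAe^{-\ell}$,
\begin{equation}\label{eq:mgf}
e^{\pm\lambda\bar P_y\hV_{t+1}}\le e^{\ell/N}\,P_ye^{\pm\lambda\hV_{t+1}}\qquad\text{for all $t$ and all kept $y$.}
\end{equation}
With the plus sign, \eqref{eq:mgf} also holds for the other pairs, since there the left side is $1$.

\textbf{Step 3: multiplying along a trajectory.}
Write $\pi^+=\hpi$ and $\pi^-=\pi^\star$. For $y=(s,\pi_t^\pm(s))$, \eqref{eq:vi} gives $\pm\hV_t(s)\le\pm(r_t(y)+\bar P_y\hV_{t+1})$. Hence
\[
e^{\pm\lambda\hV_t(s)}\le e^{\ell/N}\,e^{\pm\lambda r_t(y)}\,P_ye^{\pm\lambda\hV_{t+1}}.
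\]
Iterate over $t$ with the data held fixed. Let $R\in[0,H]$ be the return of $\pi^\pm$ from $s$ in the true MDP. By Lemma~\ref{lem:hoeffding},
\[
e^{\pm\lambda\hV_1(s)}\le e^{H\ell/N}\,\E^{\pi^\pm}e^{\pm\lambda R}
\le\exp\Big(\frac{H\ell}N\pm\lambda V_1^{\pi^\pm}(s)+\frac{\lambda^2H^2}8\Big).
\]
The product of these two inequalities has left side $1$. Taking logarithms,
\[
V_1^\star(s)-V_1^{\hpi}(s)\le\frac{\lambda H^2}4+\frac{2H\ell}{\lambda N}\le\frac\epsilon{80}+\frac{4\epsilon}5<\epsilon.
\]
The total failure probability is at most $6HSAe^{-\ell}<\delta$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Number the rounds $k=1,\dots,2K$; we drop the index $k$ when one round is in view. A round is \emph{early} if $m_k\le4^{-9}m_{2K}$, and \emph{late} otherwise. By \eqref{eq:schedule}, the late rounds are the last $\min\{9,K\}$ rounds of Stage~2, and they have $u\le2^9\epsilon$. Also $u_{2K}\le2\epsilon$, and $u_{2K}\le u_k$ for all $k$. In each round put
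\[
x=x(y)=\sqrt{\frac{\iota}{m\nu(y)}},\qquad b_t(y)=x\big(\sd_y(V_{t+1}^\star)+H\sqrt x+u\big).
\]
If $\nu(y)>0$, Assumption~\ref{ass}(a) gives $\nu(y)\ge d_m$. Since $md_m\ge4^9\iota$, we have $x\le2^{-9}$.

If $\nu(y)=0$, then $B_tW(y)=0$. For such $y$ we set $b_t(y)=0$ and replace $P_y$ by zero, so that playing $y$ ends the episode. This changes neither the data nor $V^\star$, and it can only lower the value of a policy. All bounds below on $B_t$ and $Q_t$ are then trivial at $y$, so we verify them only where $\nu(y)>0$.

\subsection{Concentration analysis}

Call a batch \emph{typical} if $|n_y-m\nu(y)|\le0.01\,m\nu(y)$ for all $y$. By Lemma~\ref{lem:chernoff} with $T=\nu(y)/d_m$, a batch is atypical with probability at most $2SAe^{-md_m/30000}\le2SAe^{-\iota}$.

\begin{lemma}\label{lem:bern}
Fix $y$ and a set $\cG$ of typical batches, and let $\|h_D-h_{D'}\|_\infty\le\beta\rho(D,D')$ on $\cG$. Let $v>0$ be a number with
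\[
v\ge\max\big\{\sd_y(h_D),\ x(\max h_D-\min h_D),\ 21\iota\beta/x\big\}\qquad\text{for all }D\in\cG.
\]
Then $\P\big(\cD\in\cG,\ |(\hP_y-P_y)h_\cD|>1.8\,xv\big)\le4e^{-\iota}$.
\end{lemma}

\begin{proof}
Let $\lambda=\pm x/v$. Since $|\lambda|\beta\le1/(21m\nu(y))$, Lemma~\ref{lem:key} applies to $\lambda h_D$ with $N=1.01\,m\nu(y)$. By Markov's inequality, outside an event of probability $2e^{-\iota}$, $\cD\in\cG$ implies
\[
\lambda(\hP_y-P_y)h_\cD\le\log P_ye^{\lambda(h_\cD-P_yh_\cD)}+\frac\iota{n_y}\le\frac34\lambda^2v^2+1.02\,x^2\le1.8\,x^2.
\]
Here we used $e^z\le1+z+\frac34z^2$ for $|z|\le1$. Divide by $|\lambda|$.
\end{proof}

\subsection{Iterative update analysis}

For each round, define deterministic functions by $L_{H+1}^k=0$ and
\[
L_t^k(s)=\max\Big\{0,\ \max_a\big[r_t+PL_{t+1}^k-20\,b_t^k\big](s,a)\Big\}.
\]

\begin{lemma}\label{lem:barrier}
$V^\star-u_k/4\le L^k\le V^\star$.
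\end{lemma}

\begin{proof}
The upper bound follows by backward induction. On the pairs of $\pi^\star$, Assumption~\ref{ass}(b) gives $x\le\xi:=\sqrt{\iota/(mHd_m)}$. By \eqref{eq:schedule}, $H\xi\le2^{-9}\min\{1,u/\sqrt H\}$ in both stages.

Run $\pi^\star$ from $s$ at step $t$, and write $y_j=(s_j,a_j)$. The centered return is the sum of the orthogonal terms $V_{j+1}^\star(s_{j+1})-P_{y_j}V_{j+1}^\star$. Hence $\E\sum_j\sd_{y_j}(V_{j+1}^\star)^2\le H^2$. Unroll the definition of $L^k$ along $\pi^\star$ and use Cauchy--Schwarz:
\[
V_t^\star(s)-L_t^k(s)\le20\,\E\sum_{j=t}^Hb_j(y_j)\le20\big(H^{3/2}\xi+H^2\xi^{3/2}+H\xi u\big)\le60\cdot2^{-9}u\le u/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Condition on the rounds before $k$, and suppose that $\max\{0,V^\star-u\}\le U\le V^\star$. With probability at least $1-\delta/(2K)$, round $k$ satisfies for all $t$:
\begin{enumerate}
\item[(i)] $b_t/20\le PW-B_tW\le20\,b_t$ for each $W\in\{V_{t+1}^\star,L_{t+1}^k,L_{t+1}^{2K}\}$;
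\item[(ii)] $L_t^k\le V_t\le V_t^\star$;
\item[(iii)] $Q_t\le r_t+PV_{t+1}+\epsilon/(4H)$, if the round is late.
\end{enumerate}
\end{lemma}

\begin{proof}
We require both batches to be typical, and we apply Lemma~\ref{lem:bern} at most six times for each $(t,y)$. The failure probability is at most $28HSAe^{-\iota}\le\delta/(2K)$.

\textbf{(i)} Fix $(t,y)$ and put $\sigma=\sd_y(U_{t+1})\le H/2$. By Lemma~\ref{lem:barrier}, each of the three functions $W$ has $|W-U_{t+1}|\le u$. Lemma~\ref{lem:bern} with $\beta=0$ and $v=\sigma+Hx$, $u$ and $H^2/2$ respectively gives
\begin{gather}
|(\hP_y-P_y)U_{t+1}|\le1.8\,x(\sigma+Hx),\qquad|(\hP'_y-P_y)(W-U_{t+1})|\le1.8\,xu,\label{eq:noise}\\
\big|(\hP_y-P_y)\big[(U_{t+1}-P_yU_{t+1})^2\big]\big|\le0.9\,xH^2.\notag
\end{gather}
The first bound is at most $xH$. So $|\widehat\sigma^2-\sigma^2|\le0.9\,xH^2+x^2H^2\le xH^2$, and $|\widehat\sigma-\sigma|\le H\sqrt x$. Insert this, the typical counts and $x\le2^{-9}$ into the error bars:
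\begin{equation}\label{eq:bars}
1.9\le\frac{e_t(y)}{x(\sigma+H\sqrt x)}\le8,\qquad1.9\le\frac{f(y)}{xu}\le8.
\end{equation}
By \eqref{eq:backup}, \eqref{eq:noise} and \eqref{eq:bars}, $P_yW-B_tW(y)$ lies in $[b'/10,\,10b']$, where $b'=x(\sigma+H\sqrt x+u)$. Finally $|\sigma-\sd_y(V_{t+1}^\star)|\le\sd_y(V_{t+1}^\star-U_{t+1})\le u/2$, so $b_t(y)/2\le b'\le2b_t(y)$.

\textbf{(ii)} The map $B_t$ is monotone. If (ii) holds at $t+1$, then (i) gives
\[
r_t+PL_{t+1}^k-20\,b_t\le Q_t\le r_t+PV_{t+1}^\star.
\]
Since $0\le U_t\le V_t^\star$, (ii) holds at $t$.

\textbf{(iii)} Condition also on the first batch, and let $V^D$ be the output when the second batch is $D$. Let $\cG$ be the set of typical $D$ with $V^D\le V^\star$. On $\cG$ we have $0\le V^D-U\le u$. By (ii), the actual batch lies in $\cG$.

Take $D,D'\in\cG$ with $\rho(D,D')=j$. Fix any pair $y$, and let $p\ge p'$ be its two visit counts. By Assumption~\ref{ass}(a), the common episodes contain at least $p-j\nu(y)/d_m\ge(1-\theta)p$ visits to $y$, where $\theta=1.02\,j/(md_m)$. So the two empirical laws at $y$ are within $\theta$ in total variation, and $p'\ge(1-\theta)p$. By \eqref{eq:bars}, the two values of $f(y)$ differ by at most $8xu\theta$. Thus, for any $W$ with $0\le W-U_{t+1}\le u$, the two values of $B_tW(y)$ differ by at most $(1+8x)u\theta\le2uj/(md_m)$. Since $B_t$ and the maxima in \eqref{eq:update} are nonexpansive in the sup norm, backward induction gives
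\[
\|V_t^D-V_t^{D'}\|_\infty\le\beta j,\qquad\beta=\frac{2Hu}{md_m}.
\]
Apply Lemma~\ref{lem:bern} to $h_D=V_{t+1}^D-U_{t+1}$ with $v=u+21\iota\beta/x$. With \eqref{eq:noise} and \eqref{eq:bars},
\begin{align*}
B_tV_{t+1}(y)-P_yV_{t+1}
&=\big[(\hP_y-P_y)U_{t+1}-e_t(y)\big]+\big[(\hP'_y-P_y)(V_{t+1}-U_{t+1})-f(y)\big]\\
&\le0+38\,\iota\beta.
\end{align*}
A late round has $md_m\ge4^{18}H^2\iota/u^2$ and $u\le2^9\epsilon$. Hence $\iota\beta\le2u^3/(4^{18}H)\le\epsilon^3/(256H)$, and $38\,\iota\beta\le\epsilon/(4H)$.
\end{proof}

\subsection{Completing the proof}

\textbf{Values.}
The hypothesis of Lemma~\ref{lem:round} holds in round~1. By part (ii) and Lemma~\ref{lem:barrier}, it passes from round $k$ to round $k+1$, because $u_k/4\le u_{k+1}$. (At the change of stage, $u_K\le2\sqrt H\epsilon$ and $u_{K+1}=\sqrt H$.) So with probability at least $1-\delta$, (i)--(iii) hold in every round. Write $V=V^{2K}$ and $L=L^{2K}$. Then $V\ge L\ge V^\star-\epsilon/2$, and $V\ge V^k$ for all $k$.

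\textbf{Backups.}
We claim that in every round
\begin{equation}\label{eq:cert}
Q_t^k\le r_t+PV_{t+1}+\epsilon/(4H).
\end{equation}
In a late round this follows from (iii) and $V^k\le V$. In an early round, $x$ is at least $2^9$ times its value in the last round, so $b^k\ge2^9b^{2K}$. If $V_{t+1}^k\le L_{t+1}$, then monotonicity and (i) give
\[
Q_t^k\le r_t+PL_{t+1}-b_t^k/20\le r_t+PL_{t+1}-20\,b_t^{2K}.
\]
Hence $V_t^k\le\max\{V_t^{k-1},L_t\}$. Start from $V^0=0$ and induct forward on the early $k$ and backward on $t$. This shows that $V^k\le L$ and that the display holds in every early round. Since $L\le V$, \eqref{eq:cert} follows.

\textbf{The policy.}
Let $\hpi$ be the output policy. For each $(t,s)$, either $V_t(s)=0$, or $V_t(s)=Q_t^k(s,\hpi_t(s))$ for the last round $k$ that increased this value. In both cases \eqref{eq:cert} or nonnegativity gives
\[
V_t(s)\le\big[r_t+PV_{t+1}\big](s,\hpi_t(s))+\epsilon/(4H).
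\]
Unrolling along $\hpi$ yields $V_1^{\hpi}\ge V_1-\epsilon/4\ge V_1^\star-3\epsilon/4$.

Finally $4^K\le4H/\epsilon^2$, so the number of episodes is $2(c_1+c_2)m_0\sum_{i<K}4^i=O(H^2\iota/d_m\epsilon^2)$.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We adapt the hard instance in Appendix~E of \citet{ybw} by giving each step its own two actions, and we apply Assouad's method.

The states are $o,g,b$, the initial law is uniform, and $g,b$ are absorbing. The actions are $(j,i)\in\{1,\dots,H\}\times\{\pm1\}$. Let $\tau=200\epsilon/H\le1/2$ and $\theta\in\{\pm1\}^H$. From $o$, action $(j,i)$ leads to $g$ with probability $(1+i\theta_j\tau)/(2H)$, to $b$ with probability $(1-i\theta_j\tau)/(2H)$, and otherwise back to $o$. The rewards are
\[
r_t(s,(j,i))=\tfrac12\mathbf 1\{j=t\}+\tfrac12\mathbf 1\{s=g\}.
\]
At step $t$, $\mu$ plays $(t,1)$ or $(t,-1)$ with equal probability.

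The chance of staying at $o$ does not depend on the action, and $V_{t+1}^\star(g)-V_{t+1}^\star(b)=(H-t)/2$. So $\pi_t^\star\equiv(t,\theta_t)$ is optimal. For $t\le H/2$, every other action at $o$ lowers the optimal $Q$-value by at least $\tau/4$. The coverage claims follow from $(1-1/H)^{t-1}\ge1/e$.

Let $w_t$ be the probability that the output policy does not play $(t,\theta_t)$ at state $o$ and step $t$. Let $\bar w$ be the average of $w_t$ over $t\le H/2$. Summing the expected losses over these steps gives
\[
V_1^\star(o)-V_1^{\hpi}(o)\ge\frac{\tau H}{8e}\,\bar w.
\]
Suppose there are $n\le H/(8\tau^2)=H^3/(320000\,\epsilon^2)$ episodes. If $\theta$ and $\theta'$ differ only at $t$, the laws of the data have relative entropy at most $\frac nH\tau\log\frac{1+\tau}{1-\tau}\le4n\tau^2/H\le1/2$. By Lemma~\ref{lem:pinsker}, their total variation distance is at most $1/2$, so $\E_\theta w_t+\E_{\theta'}w_t\ge1/2$. For uniform $\theta$ this gives $\E\bar w\ge1/4$, and hence $\P(\bar w\ge1/8)\ge1/7$. On that event the loss is at least $\tau H/(64e)>\epsilon$.\qed

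\section{Technical lemmas}\label{app:tech}

The first inequality below can be found in \citet[Chapter~1]{dp}, and the other two in \citet{blm}.

\begin{lemma}[Multiplicative Chernoff bound]\label{lem:chernoff}
Let $X$ be a sum of independent variables with values in $[0,T]$, and let $0<\theta\le1$ and $M>0$. If $\E X\ge M$, then $\P(X\le(1-\theta)M)\le e^{-\theta^2M/(3T)}$. If $\E X\le M$, then $\P(X\ge(1+\theta)M)\le e^{-\theta^2M/(3T)}$.
\end{lemma}

\begin{lemma}[Hoeffding's lemma]\label{lem:hoeffding}
If $R\in[0,H]$, then $\log\E e^{\lambda R}\le\lambda\E R+\lambda^2H^2/8$ for all $\lambda\in\R$.
\end{lemma}

\begin{lemma}[Pinsker's inequality]\label{lem:pinsker}
Any two probability laws satisfy $\mathrm{TV}(p,q)\le\sqrt{\mathrm{KL}(p\,\|\,q)/2}$.
\end{lemma}

\end{document}
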